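# Short-Range Policy Consensus in a Dense Mobile Swarm Solves the Bellman Equation for Navigation with Relative-Entropy Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—We show that averaging policy parameters among nearby moving agents can carry out dynamic programming. The setting is a discounted navigation problem on a $d$-dimensional torus, with smooth rewards and a relative-entropy control cost. Each agent keeps $d$ parameters, does not know its position, and learns no value function. No fixed policy in its class collects more in the long run than a random walk. We prove that, in a dense swarm with small time steps and fast, short-range averaging, the agents nevertheless become nearly optimal, on average, among *all* policies. The bound holds from arbitrary initial positions and is uniform in time. We also show that weak averaging leaves a positive error, and that in a dense swarm strong long-range averaging reduces the reward to that of a random walk. As an application we treat a simplified reward collection problem.

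**Index Terms**—Markov decision processes, actor-critic methods, consensus, mobile sensor networks, Hamilton–Jacobi–Bellman equation, mean field games.

## I. INTRODUCTION

We study a group of mobile agents that face a common *Markov decision problem (MDP)*. Each agent follows a policy described by a short parameter vector $\theta$, which it can share only with the agents currently within a distance $\delta$. We ask how well such a group can learn to act.

This is the architecture of Pennesi and Paschalidis [1]. Their *Distributed Actor-Critic (D-AC)* algorithm adds a consensus step to the method of [2], and their theorem concerns stationary points within a parametric policy class. Later work has widened the model [3] and obtained global bounds for single and multiple agents [4], [5]. These methods search for one good parameter vector. They reach the true optimum only if the policy class can represent it.

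The experiments in [1] point to a different effect. A larger communication radius speeds up agreement but lowers the reward, which the authors attribute to the blending of experience from distant regions. Their theorem does not address this observation.

Our main result is that *short-range consensus can remove the limitation of the policy class*. We consider navigation with a relative-entropy cost, where $\theta\in\mathbb R^d$ is just a preferred velocity. Each of $N$ agents moves $\theta$ along the reward slope it has just experienced, forgets at the discount rate, and averages with its neighbors at rate $\kappa$. There are three regimes.

1. If $\kappa\to\infty$, $\kappa\delta^2\to0$ and $N\delta^d\to\infty$, then after a transient a typical agent at $x$ carries the optimal feedback $\theta^*(x)$. The loss relative to a fully informed agent is $O(\kappa^{-1/2}+\delta\kappa^{1/2}+(N\delta^d)^{-1/2})$ (Theorem III.1).
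2. If $\kappa$ stays bounded, the time step is small and $\theta^*\not\equiv0$, the error stays bounded away from zero (Theorem IV.2(a)).
3. If $\kappa\delta^2\to\infty$, $N\to\infty$ and $N\delta^d\gg\log N$, the swarm spreads uniformly and collects what random walkers would (Theorem IV.2(b)).

The mechanism is time reversal. The optimal feedback at $x$ is proportional to the expected discounted integral of the reward gradient along the *future* of the optimal path. The optimally controlled diffusion is reversible, so in steady state its *past* gives the same answer. Each agent accumulates the integral over its own past, and averaging among the agents at $x$ takes the expectation. This explains why the optimum is a fixed point. Most of our work goes into showing that it attracts every initial condition, and that a finite swarm stays near it.

That a moving parameter can beat every fixed one was observed in [6]. The relation between forward and backward drifts is due to Nelson [7]. Our dynamics resemble flocking [8], which has long been proposed as an aid to gradient climbing [9]. Bardi and Cardaliaguet [10] obtain flocking as a limit of optimizing agents who become myopic; here myopic agents produce the optimal control at any fixed discount rate. Our result also gives a learning rule for a class of mean field games. Unlike fictitious play [11], it requires no agent to solve a control problem.

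After a change of velocity due to Bresch–Desjardins [12] and Jüngel [13], our limiting equations are quantum Navier–Stokes equations, and our Lyapunov function is their energy. Exponential decay to a constant state for such equations is proved in [14]. We use a cross term in the manner of hypocoercivity [15], and the mollification and semigroup methods for moderately interacting particles [16], [17]. Closure through strong local alignment appears in [18]. To our knowledge, the identification of local policy consensus with a solver of the Bellman equation, and the resulting guarantees, are new.

Section II states the control problem. Section III presents the algorithm and proves its convergence. Section IV treats reward collection and the communication trade-off, and Section V concludes.

*Notational Conventions:* Vectors are columns and a prime denotes transposition. We write $|\cdot|$ for the Euclidean norm and for distance on the torus, and $\langle f,\rho\rangle=\int f\,d\rho$. The $L^p$ norm is $\|\cdot\|_p$, and for measures $\|\cdot\|_1$ is total variation. The periodized Gaussian density with covariance $tI$ is $p_t$, and $P_t$ is convolution with it. We use $\partial_tp_t=\frac12\Delta p_t$ and $\|\nabla^jp_t\|_1\le Ct^{-j/2}$ for $j\le3$. Positive constants $C,C_0,c_0,\gamma,\dots$ depend only on the data $d,s,\Phi,\beta,\lambda,B$ introduced below, and $C$ may change from line to line. A constant $C_T$ may also depend on $T$.

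## II. PRELIMINARIES

The state space is $\mathcal X=\mathbb R^d/\mathbb Z^d$, and one step lasts a time $h>0$. An action $u\in\mathbb R^d$ moves an agent from $x$ to $x+u$. The agents use the *randomized stationary policies (RSPs)*
$$\mu_\theta=\mathcal N(h\theta,hI),\qquad\theta\in\mathbb R^d .$$
These ignore the state. Under any fixed RSP the stationary distribution is uniform.

At step $k$, agent $i$ has position $X_k^i$ and parameter $\theta_k^i$. It draws $U_k^i\sim\mu_{\theta_k^i}$, and the draws of different agents are independent given the history $\mathcal F_k$. Let $\rho_k^N$ be the empirical distribution of the positions. Reward is earned at the rate $c(x,\rho_k^N)$.

**Assumption A**

(a) *We have $c(x,\rho)=s(x)'\nabla\Phi(\langle s,\rho\rangle)$, where $s:\mathcal X\to\mathbb R^M$ is smooth.*

(b) *The function $\Phi$ is smooth and concave on an open convex set containing $s(\mathcal X)$.*

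A linear $\Phi$ gives an ordinary MDP with an arbitrary smooth reward $c(x)$, which may have any number of local maxima. A nonlinear $\Phi$ models depletion by other agents. Gradients of $c$ are taken in $x$, and we set $G=\sup_{x,\rho}|\nabla c|$.

Fix a discount rate $\lambda>0$ and a weight $\beta>0$. An agent whose actions have conditional laws $\pi_l$ earns, from step $k$ onward,
$$J_k=\mathbb E\sum_{l\ge0}(1-\lambda h)^l\Big[h\,c(X_{k+l},\rho^N_{k+l})-\tfrac1\beta\,\mathrm{KL}(\pi_{k+l}\,\|\,\mu_0)\Big].\tag{1}$$
This is the relative-entropy control cost of [19]. For an RSP, $\mathrm{KL}(\mu_\theta\|\mu_0)=h|\theta|^2/2$.

Let $J_k^i$ be the payoff of agent $i$. We compare it with an informed agent that starts at $X_k^i$, knows the model, sees the whole history, and faces the same rewards without affecting them. Let $J_k^{i,*}$ be the supremum of (1) over all history-dependent randomized policies of that agent. For linear $\Phi$, this is the expected optimal value of the MDP. The *loss* is
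$$\mathcal L_k=\frac1N\sum_i\big(J_k^{i,*}-J_k^i\big).$$

The optimal behavior is described by the Bellman equation and its stationary density:
$$\lambda W=\tfrac12\Delta W+\tfrac12|\nabla W|^2+\beta c(\cdot,\rho^*),\qquad \theta^*=\nabla W,\qquad \rho^*=\frac{e^{2W}}{\int e^{2W}}.\tag{2}$$
For nonlinear $\Phi$, this is a stationary mean field game system [20]. Define
$$e_k=\frac1N\sum_i|\theta_k^i-\theta^*(X_k^i)|^2,\qquad r_k=|\langle s,\rho_k^N-\rho^*\rangle|.$$
The next result is a standard verification argument.

**Theorem II.1 (Loss Formula)** *Under Assumption A, system (2) has a smooth solution, and every smooth solution satisfies $|\theta^*|\le\beta G/\lambda$. If $h\le1$, $\lambda h\le\frac12$ and all $|\theta_l^i|\le B$, then*
$$\Big|\mathcal L_k-\frac h{2\beta}\sum_{l\ge0}(1-\lambda h)^l\,\mathbb Ee_{k+l}\Big|\le Ch+Ch\sum_{l\ge0}(1-\lambda h)^l\,\mathbb Er_{k+l}.\tag{3}$$
*The last sum can be omitted when $\Phi$ is linear.*

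*Proof:* For smooth $f$, the substitution $\psi=e^W$ turns $\lambda W=\frac12\Delta W+\frac12|\nabla W|^2+f$ into $\frac12\Delta\psi+f\psi=\lambda\psi\log\psi$. Small and large positive constants are sub- and supersolutions, so a smooth solution $W_f$ exists. The maximum principle gives $\lambda\|W_f-W_g\|_\infty\le\|f-g\|_\infty$. Taking $g$ to be a translate of $f$ yields the gradient bound.

For $y$ in the convex hull of $s(\mathcal X)$, take $f=\beta s'\nabla\Phi(y)$ and the density $\rho_y\propto e^{2W_f}$. The map $y\mapsto\langle s,\rho_y\rangle$ is continuous, and Brouwer's theorem gives a solution of (2).

Write $c^*=c(\cdot,\rho^*)$. For any law $\pi$, the entropy inequality, Taylor's theorem and (2) give
$$(1-\lambda h)\mathbb E_\pi W(x+U)-\mathrm{KL}(\pi\|\mu_0)\le\log\mathbb E_{\mu_0}e^{(1-\lambda h)W(x+U)}=W(x)-\beta hc^*(x)+O(h^2).$$
For $\pi=\mu_\theta$ with bounded $\theta$, the left side equals
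$$W(x)-\beta hc^*(x)-\tfrac h2|\theta-\theta^*(x)|^2+O(h^2).$$
Multiply by the discount factors and sum. With the reward $c^*$, the informed agent's optimum is $\mathbb EW(X_k^i)/\beta+O(h)$, and the swarm falls short of it by the sum on the left of (3), up to $O(h)$. Finally, $\|c(\cdot,\rho_l^N)-c^*\|_\infty\le Cr_l$, and this difference vanishes for linear $\Phi$. ∎

We fix one solution of (2). Its uniqueness will follow from Proposition III.3. We also need a consequence of Aronson's two-sided Gaussian bounds for parabolic equations with bounded measurable coefficients [21].

**Lemma II.2 (Density Bounds)** *Let $b(t,x)$ be measurable with $|b|\le B$. Let $\rho_t$ be a weakly continuous family of probability measures on $\mathcal X$ that solves $\partial_t\rho=\frac12\Delta\rho-\nabla\cdot(b\rho)$ weakly. Then $\rho_t$ has a density with $1/C\le\rho_t\le C$ for $t\ge\frac12$. If $\rho_0$ is bounded above and away from zero, then so is $\rho_t$, uniformly on $[0,\frac12]$.*

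Indeed, weak solutions are unique by Duhamel's formula and Gronwall's inequality, so they are given by the periodized fundamental solution.

The lemma applies to the law of any agent that uses adapted parameters with $|\theta_k|\le B$. Such an agent is an Itô process with a piecewise constant drift, sampled at the times $kh$. Its marginals solve the equation with $b(t,x)=\mathbb E[\theta_{\lfloor t/h\rfloor}\mid X(t)=x]$.

## III. THE SHORT-RANGE CONSENSUS METHOD

The method keeps the form of the D-AC actor update: a convex combination followed by a gradient step. It differs from [1] in using a constant stepsize, a forgetting factor, and the immediate reward in place of a learned critic. Updates are synchronous.

### A. Critic update

Agent $i$ reads the current reward at the two ends of its step and forms
$$g_k^i=d\,\big[c(X_k^i+U_k^i,\rho_k^N)-c(X_k^i,\rho_k^N)\big]\frac{U_k^i}{|U_k^i|^2}.\tag{4}$$
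This estimate satisfies
$$|g_k^i|\le dG,\qquad \mathbb E[g_k^i\mid\mathcal F_k]=\nabla c(X_k^i,\rho_k^N)+O(\sqrt h)\tag{5}$$
for bounded $\theta_k^i$. To see the second claim, note that $g=d\,UU'\nabla c/|U|^2+O(|U|)$. The matrix $d\,UU'/|U|^2$ has mean $I$ under $\mu_0$, and $\|\mu_\theta-\mu_0\|_1\le\sqrt h|\theta|$.

### B. Actor update

Let $n_k^i$ be the number of agents within distance $\delta$ of agent $i$, including itself. We use the Metropolis weights [22]
$$A_k^{ij}=\frac{\mathbf 1\{|X_k^i-X_k^j|\le\delta\}}{\max(n_k^i,n_k^j)},$$
which are symmetric and have row sums at most one. The update is
$$\hat\theta_k^i=\theta_k^i+\kappa h\sum_jA_k^{ij}(\theta_k^j-\theta_k^i),\qquad \theta_{k+1}^i=(1-\lambda h)\hat\theta_k^i+\beta h\,g_k^i.\tag{6}$$
An agent needs its own displacement in a common orientation, two reward readings, and its neighbors' parameters and counts. It never uses its position.

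### C. Convergence

**Assumption B**

(a) *The stepsizes satisfy $h\le1$, $\lambda h\le\frac12$ and $0\le\kappa h\le\frac12$.*

(b) *The initial parameters satisfy $|\theta_0^i|\le B$, where $B\ge d\beta G/\lambda$. The initial positions are arbitrary.*

No connectivity of the communication graph is assumed. Let $K$ be the uniform probability density on the ball of radius $\delta/2$ about the origin.

**Theorem III.1 (Optimality of Short-Range Consensus)** *Let Assumptions A and B hold with $\kappa>0$, and put*
$$\varepsilon=\kappa^{-1/2}+\delta\kappa^{1/2}+(N\delta^d)^{-1/2}.$$
*There are $C,\gamma>0$, independent of $N,h,\delta,\kappa$ and the initial configuration, such that for every $k\ge0$,*
$$h\sum_{l=k}^{k+\lceil1/h\rceil-1}\mathbb E\big[e_l+\|K*\rho_l^N-\rho^*\|_1\big]\le C(e^{-\gamma kh}+\varepsilon)\tag{7}$$
*and*
$$\mathcal L_k\le C(e^{-\gamma kh}+\varepsilon).\tag{8}$$

For example, for large $N$ the choice $\delta=h=N^{-1/(d+1)}$ and $\kappa=1/(2h)$ gives $\varepsilon=O(N^{-1/(2d+2)})$. Since $W=\frac12\log\rho^*$ up to a constant, (7) also shows that the density of the swarm encodes the value function.

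The proof has three parts. We show that nearby agents agree, that the resulting continuum system is globally stable, and that the swarm follows that system. The theorem is trivial for $\varepsilon>1$ once the parameters are known to be bounded. When $\varepsilon\le1$ we have $\sqrt h\le\varepsilon$ and $\delta\le\varepsilon^2/4$.

Let $Z_k$ be the $\mathbb R^{1+d}$-valued measure that places the mass $(1,\theta_k^i)/N$ at $X_k^i$. Write
$$\tilde z_k=(\tilde\rho_k,\tilde m_k)=K*Z_k,\qquad\tilde\theta_k=\tilde m_k/\tilde\rho_k\quad\text{where }\tilde\rho_k>0.$$
Thus $\tilde\theta_k(x)$ is the mean parameter of the agents within $\delta/2$ of $x$. We measure disagreement by
$$\Gamma_k=\frac1{2N}\sum_{i,j}A_k^{ij}|\theta_k^i-\theta_k^j|^2,\qquad \sigma_k=\frac1N\sum_i\int K(x-X_k^i)\,|\theta_k^i-\tilde\theta_k(x)|\,dx.$$

**Lemma III.2 (Local Agreement)** *Under Assumptions A and B, every sample path satisfies $|\theta_k^i|\le B$ and*
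$$\kappa h\sum_{l=k}^{k+n-1}\Gamma_l\le C(1+nh),\qquad\frac1N\sum_i|\hat\theta_k^i-\theta_k^i|^2\le2\kappa^2h^2\Gamma_k.\tag{9}$$
*If $\delta\le\frac14$, then also $\sigma_k\le C\sqrt{\Gamma_k}$.*

*Proof:* The bound $|\theta_k^i|\le B$ follows by induction from (5) and (6).

Let $\Lambda$ be the graph Laplacian of $A_k$, so that $0\preceq\Lambda\preceq2I$. In stacked form, $\hat\theta=(I-\kappa h\Lambda)\theta$ and $N\Gamma=\theta'\Lambda\theta$. Since $|\Lambda\theta|^2\le2N\Gamma$, we obtain the second part of (9), and also
$$|\hat\theta|^2\le|\theta|^2-\kappa hN\Gamma.$$
The remainder of the update raises $|\hat\theta|^2/N$ by at most $Ch$. Summing gives the first part of (9).

Let $I(x)$ be the set of agents within $\delta/2$ of $x$, and let $n^+(x)$ count those within $3\delta/2$. For $i,j\in I(x)$ we have $A^{ij}\ge1/n^+(x)$. Hence, when $I(x)$ is nonempty,
$$\sum_{i\in I(x)}|\theta^i-\tilde\theta(x)|\le\frac1{|I(x)|}\sum_{i,j\in I(x)}|\theta^i-\theta^j|\le\Big(n^+(x)\sum_{i,j\in I(x)}A^{ij}|\theta^i-\theta^j|^2\Big)^{1/2}.$$
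Let $V$ be the volume of a ball of radius $\delta/2$. The two factors in the last bracket have integrals at most $3^dNV$ and $2NV\Gamma$. Integrate, apply the Cauchy–Schwarz inequality and divide by $NV$. ∎

### D. The limiting system

Let $\mathcal K$ be the set of pairs $z=(\rho,m)$ in which $\rho$ is a probability density and $|m|\le B\rho$. Consider
$$\partial_tz=\tfrac12\Delta z-\nabla\cdot F(z)+S(z),\qquad F(z)=\frac{z\,m'}\rho,\qquad S(z)=\big(0,\ \beta\rho\nabla c(\cdot,\rho)-\lambda m\big).\tag{10}$$
The divergence acts on rows, and $F=0$ where $\rho=0$.

The function $F$ has a bounded derivative on the convex cone $\{|m|\le B\rho\}$ away from the origin. It is therefore pointwise Lipschitz on that cone. The map $S$ is Lipschitz on $\mathcal K$ in $L^1$. Consequently, for $z_1,z_2\in\mathcal K$,
$$\big\|P_t\big[-\nabla\cdot(F(z_1)-F(z_2))+S(z_1)-S(z_2)\big]\big\|_1\le C(1+t^{-1/2})\|z_1-z_2\|_1.\tag{11}$$
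Set $z^*=(\rho^*,\rho^*\theta^*)\in\mathcal K$.

**Proposition III.3 (Global Stability)** *For every smooth $z(0)\in\mathcal K$ with $\rho(0)>0$, system (10) has a global smooth solution in $\mathcal K$, and*
$$\|z(t)-z^*\|_1\le C_0e^{-\gamma_0t}\|z(0)-z^*\|_1,$$
*where $C_0$ and $\gamma_0$ do not depend on $z(0)$.*

*Proof:* **Step 1: Regularity.** The system is semilinear parabolic, so it has a smooth solution with $\rho>0$ on a maximal time interval. Put $\theta=m/\rho$ and $w=\frac12\log\rho$. Expanding (10) gives
$$\partial_t\theta+\big((\theta-2\nabla w)'\nabla\big)\theta=\tfrac12\Delta\theta+\beta\nabla c-\lambda\theta.\tag{12}$$
When $\theta=\nabla w=\nabla W$, the transport velocity in (12) is $-\theta^*$. Equation (12) is then the gradient of the Bellman equation (2). The density equation also holds, so $z^*$ is stationary.

The maximum principle, applied to (12) along each unit direction, gives $|\theta|\le B$. By Lemma II.2, $\rho$ stays bounded above and away from zero. Thus $z$, $F(z)$ and $S(z)$ are bounded, and Duhamel's formula gives a Hölder bound on $z$. The nonlinearities are smooth on this range, so the usual parabolic bootstrap bounds every derivative. The solution is therefore global.

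For $t\ge\frac12$, the bounds of Lemma II.2 do not depend on $z(0)$. Hence, for $t\ge1$, the function $1/\rho$ and every spatial derivative of $z$ are bounded independently of $z(0)$ and $t$.

**Step 2: A Lyapunov function.** Let $v=\theta-\nabla w$, so that $\partial_t\rho=-\nabla\cdot(\rho v)$. Write
$$D=\partial_t+v'\nabla,\qquad\mathcal Af=\frac{\nabla\cdot(\rho\nabla f)}{2\rho}=\tfrac12\Delta f+\nabla w'\nabla f.$$
Equation (12) and the gradient of $\partial_tw=-\frac12\nabla\cdot v-v'\nabla w$ read
$$D\theta_j=\mathcal A\theta_j+\beta\partial_jc-\lambda\theta_j,\qquad D\partial_jw=-\frac1{2\rho}\sum_i\partial_i(\rho\,\partial_jv_i).$$
Also, $\mathcal A\partial_jw=\partial_j(\frac12\Delta w+\frac12|\nabla w|^2)$. Subtracting the two equations gives
$$Dv=\rho^{-1}\nabla\cdot(\rho\,\Xi)+\nabla Q-\lambda v,\tag{13}$$
where $\Xi_{ij}=\frac12(\partial_iv_j+\partial_jv_i)$ and
$$Q=\tfrac12\Delta w+\tfrac12|\nabla w|^2+\beta c(\cdot,\rho)-\lambda w$$
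is the Bellman residual of $w$.

Consider the convex functional
$$\Psi(\rho)=\int\Big(\frac{|\nabla\rho|^2}{8\rho}+\frac\lambda2\rho\log\rho\Big)-\beta\Phi(\langle s,\rho\rangle).$$
Its first variation is $-Q+\lambda/2$, which is constant at $\rho^*$. Thus $\mathcal G=\Psi(\rho)-\Psi(\rho^*)$ equals the Bregman divergence of $\Psi$. With $y=\langle s,\rho\rangle$ and $y^*=\langle s,\rho^*\rangle$, this is
$$\mathcal G=\frac12\int\rho|\nabla w-\theta^*|^2+\frac\lambda2\int\rho\log\frac\rho{\rho^*}+\beta\big[\Phi(y^*)+\nabla\Phi(y^*)'(y-y^*)-\Phi(y)\big].\tag{14}$$
All three terms are nonnegative.

Define $H=\frac12\int\rho|v|^2+\mathcal G$. The continuity equation gives
$$\frac{d\mathcal G}{dt}=-\int\rho\,v'\nabla Q,\qquad\frac d{dt}\,\frac12\int\rho|v|^2=\int\rho\,v'Dv.$$
By (13), the terms containing $Q$ cancel, and
$$\frac{dH}{dt}=-\mathcal I,\qquad\mathcal I=\int\rho|\Xi|^2+\lambda\int\rho|v|^2.\tag{15}$$

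For $t\ge1$, Step 1 and (14) imply
$$C^{-1}\|z-z^*\|_2^2\le H\le C\|z-z^*\|_{H^1}^2.\tag{16}$$
For the lower bound, use $\|\rho-\rho^*\|_2^2\le C\mathcal G$ and
$$m-m^*=\rho v+\rho(\nabla w-\theta^*)+(\rho-\rho^*)\theta^*.$$
For the upper bound, use
$$\rho v=m-m^*-\tfrac12\nabla(\rho-\rho^*),\qquad\rho(\nabla w-\theta^*)=\tfrac12\nabla(\rho-\rho^*)-(\rho-\rho^*)\theta^*.$$

**Step 3: Exponential decay.** Let $t\ge1$. The dissipation $\mathcal I$ does not control $\mathcal G$, so we add a cross term. Let $\varphi$ be the mean-zero solution of $\Delta\varphi=\rho-\rho^*$, and set $\mathcal C=\int v'\nabla\varphi$. Then
$$\|\varphi\|_{H^2}^2\le C\mathcal G,\qquad|\mathcal C|\le CH,\qquad\|\nabla\partial_t\varphi\|_2\le\|\rho v\|_2.$$
By (13),
$$\frac{d\mathcal C}{dt}=\int Q(\rho^*-\rho)-\int\big((v'\nabla)v+\lambda v\big)'\nabla\varphi-\sum_{i,j}\int\rho\,\Xi_{ij}\,\partial_i\Big(\frac{\partial_j\varphi}\rho\Big)+\int v'\nabla\partial_t\varphi.$$
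Convexity of $\Psi$ shows that the first integral is at least $\mathcal G$. By Step 1, the remaining terms are at most $C\sqrt{\mathcal I\mathcal G}+C\mathcal I$ in absolute value. Hence
$$\frac{d\mathcal C}{dt}\ge\tfrac12\mathcal G-C\mathcal I.$$
For a small fixed $a>0$, the function $H-a\mathcal C$ lies between $H/2$ and $2H$. Its derivative is at most $-\frac12\mathcal I-\frac a2\mathcal G\le-H/C$. Therefore
$$H(t)\le Ce^{-2\gamma_0t}H(2),\qquad t\ge2.\tag{17}$$

**Step 4: Dependence on the initial condition.** Let $a_0=\|z(0)-z^*\|_1$. Duhamel's formula, (11) and Gronwall's inequality give $\|z(t)-z^*\|_1\le Ca_0$ on $[0,2]$. We may assume $a_0>0$.

Put $Y=\|z-z^*\|_2^2$. We have $|F(z)-F(z^*)|\le C|z-z^*|$. Since $\rho^*$ is bounded, we also have $\|S(z)-S(z^*)\|_2\le C\sqrt Y$. Testing the equation for $z-z^*$ against $z-z^*$ yields
$$\frac{dY}{dt}\le-\tfrac12\|z-z^*\|_{H^1}^2+CY.\tag{18}$$
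Nash's inequality [23] on the torus states that $\|f\|_2^{2+4/d}\le C\|f\|_{H^1}^2\|f\|_1^{4/d}$. On $[0,2]$ it turns (18) into
$$\frac{dY}{dt}\le-C^{-1}a_0^{-4/d}Y^{1+2/d}+CY.$$
This gives $Y\le Ca_0^2$ on $[1,2]$, whatever the value of $Y(0)$. Integrating (18) over $[1,2]$, and using (15) and (16), we obtain
$$H(2)\le\int_1^2H\,dt\le Ca_0^2.$$
Together with (16) and (17), this proves the proposition. ∎

### E. From the swarm to the limiting system

Set $\tilde z(t)=\tilde z_{\lfloor t/h\rfloor}$, which belongs to $\mathcal K$.

**Lemma III.4 (Tracking)** *In the setting of Theorem III.1, let $\varepsilon\le1$. Then*
$$\tilde z(t)=P_t\tilde z(0)+\int_0^tP_{t-\tau}\big[-\nabla\cdot F(\tilde z(\tau))+S(\tilde z(\tau))\big]d\tau+\eta(t),\tag{19}$$
*where $\mathbb E\int_0^T\|\eta(t)\|_1dt\le C_T\varepsilon$ for every $T$. The same holds with any multiple of $h$ as the origin of time.*

*Proof:* Fix $n$ with $nh\le T$, and write $\tau_l=(n-l)h$. Telescoping gives
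$$\tilde z_n-P_{nh}\tilde z_0=K*\sum_{l<n}\big(P_{\tau_l-h}Z_{l+1}-P_{\tau_l}Z_l\big).\tag{20}$$
We split each summand into its conditional mean given $\mathcal F_l$ and a fluctuation.

*Fluctuations.* Let $K_\tau=P_\tau K$. Agent $i$ contributes $N^{-1}$ times the centered version of
$$(1,\theta_{l+1}^i)\,K_{\tau_l-h}(\cdot-X_{l+1}^i).$$
The action is Gaussian, so the conditional mean of the second factor is a translate of $K_{\tau_l}$. Its conditional variance in $L^2$ is therefore $\|K_{\tau_l-h}\|_2^2-\|K_{\tau_l}\|_2^2$.

The first factor is bounded, and it is $\mathcal F_l$-measurable up to a term of size $Ch$. The product thus has conditional variance at most
$$C\big(\|K_{\tau_l-h}\|_2^2-\|K_{\tau_l}\|_2^2\big)+Ch^2\|K\|_2^2.$$
The contributions are orthogonal across agents and steps, and the first term telescopes. Their sum $\mathcal M_n$ satisfies
$$\mathbb E\|\mathcal M_n\|_1\le\big(\mathbb E\|\mathcal M_n\|_2^2\big)^{1/2}\le C_TN^{-1/2}\|K\|_2\le C_T(N\delta^d)^{-1/2}.\tag{21}$$

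*Conditional means.* Drop the index $l$. Agent $i$ contributes to $\mathbb E[P_{\tau-h}Z_{l+1}\mid\mathcal F_l]$ the function
$$\frac1N\Big\{\big(1,(1-\lambda h)\hat\theta^i\big)\,p_\tau(\cdot-X^i-h\theta^i)+\beta h\,\mathbb E\big[(0,g^i)\,p_{\tau-h}(\cdot-X^i-U^i)\mid\mathcal F_l\big]\Big\}.$$
Here $p_0$ is a unit mass. Since $\tau\ge h$, the heat kernel bounds give
$$\|p_\tau(\cdot-h\theta)-p_\tau+h\theta'\nabla p_\tau\|_1\le\frac{Ch^2}\tau,\qquad\mathbb E\|p_{\tau-h}(\cdot-U)-p_\tau\|_1\le C\sqrt{\frac h\tau}.$$
By (9), the average of $|\hat\theta^i-\theta^i|$ is at most $\sqrt\Gamma$. Using also (5), the conditional mean of $P_{\tau-h}Z_{l+1}-P_\tau Z_l$ equals
$$\begin{aligned}\frac1N\sum_i\Big\{&-h\,(1,\theta^i)\,(\theta^i)'\nabla p_\tau(\cdot-X^i)\\&+h\,\big(0,\ \beta\nabla c(X^i,\rho^N)-\lambda\theta^i\big)\,p_\tau(\cdot-X^i)\\&+(0,\hat\theta^i-\theta^i)\,p_\tau(\cdot-X^i)\Big\}\end{aligned}\tag{22}$$
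up to an $L^1$ error of at most $C_Th\tau^{-1/2}(\sqrt h+\sqrt\Gamma)$.

We treat the three lines of (22) after convolution with $K$. For the first, observe that
$$\frac1N\sum_iK(x-X^i)(1,\theta^i)(\theta^i)'-F(\tilde z(x))=\frac1N\sum_iK(x-X^i)(1,\theta^i)\big(\theta^i-\tilde\theta(x)\big)'.$$
This has $L^1$ norm at most $C\sigma\le C\sqrt\Gamma$. The first line therefore becomes $-hP_\tau\nabla\cdot F(\tilde z)$, with an error of at most $Ch\tau^{-1/2}\sqrt\Gamma$.

The second line becomes $hP_\tau S(\tilde z)$. The error is at most $Ch\delta$, because convolution with $K$ moves mass by at most $\delta/2$.

By the symmetry of the weights, the nonzero component of the third line equals
$$\frac{\kappa h}{2N}\sum_{i,j}A^{ij}(\theta^j-\theta^i)\big(p_\tau(\cdot-X^i)-p_\tau(\cdot-X^j)\big).$$
Only pairs within distance $\delta$ occur, so its $L^1$ norm is at most $Ch\kappa\delta\tau^{-1/2}\sqrt\Gamma$.

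Collecting these estimates in (20),
$$\tilde z_n=P_{nh}\tilde z_0+h\sum_{l<n}P_{\tau_l}\big[-\nabla\cdot F(\tilde z_l)+S(\tilde z_l)\big]+\mathcal M_n+\eta_n,$$
where
$$\|\eta_n\|_1\le C_Th\sum_{l<n}\tau_l^{-1/2}\Big(\sqrt h+\delta+(1+\kappa\delta)\sqrt{\Gamma_l}\Big).$$
By (9) and the Cauchy–Schwarz inequality, $h\sum_{l\le T/h}\sqrt{\Gamma_l}\le C_T\kappa^{-1/2}$. Exchanging the order of summation gives
$$h\sum_{n\le T/h}\|\eta_n\|_1\le C_T\big(\sqrt h+\delta+\kappa^{-1/2}+\delta\kappa^{1/2}\big)\le C_T\varepsilon.\tag{23}$$

*Replacing the sum by an integral.* Let $t\in[nh,(n+1)h)$ and $\tau\in[lh,(l+1)h)$. The lags $t-\tau$ and $\tau_l$ differ by at most $h$. When $t-\tau\ge2h$, the corresponding kernels and their gradients differ in $L^1$ by at most $C_Th(t-\tau)^{-3/2}$. This integrates to at most $C_T\sqrt h$.

Lags below $2h$ contribute at most $C\sqrt h$ to either expression, because $F$ and $S$ are bounded in $L^1$ on $\mathcal K$. Finally, $\|p_t-p_{nh}\|_1\le C\sqrt{h/t}$. Integrating in $t$ and using (21) and (23) proves the lemma. ∎

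*Proof of Theorem III.1:* Let $\varepsilon\le1$. For $a>0$, let $z$ solve (10) from $P_a\tilde z(0)$, which is smooth, has positive density, and lies in $\mathcal K$. Put $y(t)=\|\tilde z(t)-z(t)\|_1$. By (11) and (19),
$$y(t)\le y(0)+\|\eta(t)\|_1+C\int_0^t\big(1+(t-\tau)^{-1/2}\big)y(\tau)\,d\tau.$$
Multiply by $e^{-bt}$ and integrate over $[0,T]$. For a large constant $b$, the last term is absorbed into the left side. Hence
$$\int_0^Ty\,dt\le C_T\Big(y(0)+\int_0^T\|\eta\|_1\,dt\Big).$$
Apply Proposition III.3, let $a\to0$, and take expectations. Write $E(t)=\mathbb E\|\tilde z(t)-z^*\|_1\le C$. For every multiple $t_0$ of $h$ and every interval $I\subset[0,T]$, we obtain
$$\int_IE(t_0+t)\,dt\le C_0E(t_0)\int_Ie^{-\gamma_0t}\,dt+C_T\varepsilon.\tag{24}$$

Fix $T\ge4$ with $C_0e^{-\gamma_0(T-2)}\le\frac12$, and take $I=[T-2,T-1]$. The function $E$ is constant between multiples of $h$. There is therefore a multiple $t_1\in[t_0+1,t_0+T-1]$ of $h$ with
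$$E(t_1)\le\tfrac12E(t_0)+C\varepsilon.$$
Iterating from $t_0=0$ gives deterministic times $t_j$ with $E(t_j)\le C(2^{-j}+\varepsilon)$. If $t_j\le t<t_{j+1}$, then $[t,t+1]\subset[t_j,t_j+T]$ and $j\ge t/T-1$. Another application of (24) gives
$$\int_t^{t+1}E(\tau)\,d\tau\le C(2^{-t/T}+\varepsilon)\qquad\text{for all }t\ge0.\tag{25}$$

It remains to return to the individual agents. Since $\theta^*$ is Lipschitz,
$$\frac1N\sum_i|\theta_l^i-\theta^*(X_l^i)|\le\sigma_l+\|\tilde m_l-\tilde\rho_l\theta^*\|_1+C\delta.$$
All parameters are bounded, and $r_l\le C(\|\tilde\rho_l-\rho^*\|_1+\delta)$. Hence
$$e_l+r_l\le C\big(\sqrt{\Gamma_l}+\|\tilde z_l-z^*\|_1+\delta\big).$$
Together with (9) and (25), this proves (7), and the same bound for $r_l$. To obtain (8), divide the sums in (3) into windows of $\lceil1/h\rceil$ steps. The $j$th window carries a discount of at most $e^{-\lambda j}$. ∎

## IV. A REWARD COLLECTION PROBLEM FOR MOBILE SENSORS

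We now apply the method to a version of the problem in [1, Sec. IV]. We simplify that problem by using a periodic mission space, fixed targets, and no capacity constraints.

There are $M$ targets. Target $j$ has a smooth profile $s_j(x)\ge0$, for instance a periodized Gaussian. Its stock $R_j$ is replenished at rate $a_j>0$, decays at rate $b_jR_j$ with $b_j>0$, and is collected at rate $y_jR_j$, where $y_j=\langle s_j,\rho^N\rangle$. We take each stock to be at its steady value $R_j=a_j/(b_j+y_j)$. The total collection rate is then
$$\Phi(y)=\sum_{j=1}^M\frac{a_jy_j}{b_j+y_j}.$$
Let target $j$ emit the signal $(b_jR_j^2/a_j)\,s_j(x)$. The sum of the signals is $s(x)'\nabla\Phi(y)$, so Assumption A holds. The two results below apply to any model satisfying that assumption.

### A. Long-run reward

The criterion in [1] is the long-run average reward of the team, with no control cost. Even a central planner cannot exceed $\max_\rho\Phi(\langle s,\rho\rangle)$. Let $L$ bound the operator norm of the Hessian of $c(\cdot,\rho)$ over all $x$ and $\rho$.

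**Corollary IV.1** *In the setting of Theorem III.1,*
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,\Phi(\langle s,\rho_k^N\rangle)\ge\max_\rho\Phi(\langle s,\rho\rangle)-\frac{d(4+\lambda)}8\sqrt{\frac L\beta}-C\varepsilon.$$

The team can thus approach the planner's bound by taking first $\beta$ large and then $\varepsilon$ small.

*Proof:* Differentiate (2) twice along a unit vector $u$:
$$\lambda W_{uu}=\tfrac12\Delta W_{uu}+\nabla W'\nabla W_{uu}+|\nabla W_u|^2+\beta c^*_{uu}.$$
The minimum of $W_{uu}$ is nonpositive, and at a minimizer this equation gives $W_{uu}^2\le\beta L$. Hence $W_{uu}\ge-\sqrt{\beta L}$ everywhere. Expanding about a maximizer of $W$ gives $\max W-\min W\le d\sqrt{\beta L}/8$.

Equation (2) now yields
$$\beta\max c^*\le\lambda\max W+\tfrac d2\sqrt{\beta L}.$$
Integrating (2) against $\rho^*$ yields
$$\beta\langle c^*,\rho^*\rangle=\big\langle\lambda W+\tfrac12|\nabla W|^2,\rho^*\big\rangle\ge\lambda\min W.$$
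By concavity, every $\rho$ satisfies
$$\Phi(\langle s,\rho\rangle)-\Phi(\langle s,\rho^*\rangle)\le\max c^*-\langle c^*,\rho^*\rangle\le\frac{d(4+\lambda)}8\sqrt{\frac L\beta}.$$
The bound on $r_l$ in the proof of Theorem III.1 completes the argument. ∎

### B. The communication trade-off

Theorem III.1 is informative when $1\ll\kappa\ll\delta^{-2}$. We now show that the method fails on both sides of this range. Set
$$\bar e=\liminf_{n\to\infty}\frac1n\sum_{k<n}\mathbb Ee_k.$$
For linear $\Phi$, (3) shows that the long-run average loss is at least $\bar e/(2\beta\lambda)-Ch$.

**Theorem IV.2 (Too Little and Too Much Communication)** *Let Assumptions A and B hold, and suppose that $\theta^*\not\equiv0$. There are constants $c_0,C>0$ with the following properties.*

(a) *If $(1+\kappa)h\le c_0$, then $\bar e\ge c_0/(1+\kappa)$, for every $N$ and $\delta$.*

(b) *Suppose that $\kappa>0$, $\delta\le\sqrt d$, $N\ge2$ and $N\delta^d\ge C\log N$. Put $\zeta=\big(1/(\kappa\delta^2)+1/N\big)^{1/2}$. For every smooth $f$,*
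$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\Big|\langle f,\rho_k^N\rangle-\int f\Big|\le C_f\,\zeta,\tag{26}$$
*where $C_f$ depends also on $f$. Moreover, $\bar e\ge\int|\theta^*|^2-C\zeta$.*

The restriction $\delta\le\sqrt d$ loses nothing, since $\sqrt d$ exceeds the diameter of the torus. Taking $f=s_j$ in (26), the collection rate is within $C\zeta$ of $\Phi(\int s)$. This is the rate of a large group of random walkers.

*Proof of (a):* For an array $Y_k^i$, write
$$[Y]_n^2=\frac1{nN}\sum_{k<n}\sum_i\mathbb E|Y_k^i|^2.$$
For bounded arrays, a fixed shift in $k$ changes this quantity by $o(1)$ as $n\to\infty$. Fix a lag $t=jh\le1$. By (6), (9) and the triangle inequality,
$$[\theta_{k+j}-\theta_k]_n\le Ct\sqrt{1+\kappa}+o(1).$$

Over the same lag, an agent moves by $\sqrt t\,\xi+O(t)$, where $\xi$ is standard normal and independent of $\mathcal F_k$. A nonzero periodic gradient is nonconstant. Lemma II.2 therefore gives $\mathbb E|\nabla\theta^*(X_k^i)|^2\ge c_1^2>0$ for $kh\ge1$. By Taylor's theorem,
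$$[\theta^*(X_{k+j})-\theta^*(X_k)]_n\ge c_1\sqrt t-Ct-o(1).$$
The triangle inequality now yields
$$2\sqrt{\bar e}\ge c_1\sqrt t-C_1t\sqrt{1+\kappa}.$$
Let $t_1=\min\{1,c_1^2/(4C_1^2)\}/(1+\kappa)$. If $h\le t_1/2$, we can choose $t\in[t_1/2,t_1]$, and then $\bar e\ge c_1^2t_1/32$. ∎

*Proof of (b):* Partition $\mathcal X$ into cubes of side $1/q$, where $q=\lceil2\sqrt d/\delta\rceil$. Agents in the same cube, or in cubes sharing a face, are within distance $\delta$.

We first bound the number $n_O$ of agents in a cube $O$ at a step $k$ with $kh\ge1$. For either sign, define
$$\chi_0=e^{\pm\mathbf 1_O},\qquad\chi_{l+1}(x)=\max_{|\theta|\le B}\int\chi_l(x+u)\,\mu_\theta(du).$$
The actions are conditionally independent, so backward induction gives $\mathbb Ee^{\pm n_O}\le(\max\chi_k)^N$. Choosing measurable maximizers, $\chi_k(x)$ is the expectation of $\chi_0$ for one agent that starts at $x$ and uses parameters bounded by $B$.

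By Lemma II.2, $\chi_k\le1+Cq^{-d}$ for the plus sign and $\chi_k\le1-q^{-d}/C$ for the minus sign. We apply Markov's inequality and a union bound. If $N\delta^d/\log N$ is large enough, then with probability at least $1-1/N$, every cube satisfies
$$C^{-1}Nq^{-d}\le n_O\le CNq^{-d}.$$

On this event, $A_k^{ij}\ge q^d/(CN)$ for agents in the same or adjacent cubes. Let $\bar\theta_O$ be the mean parameter in $O$. By Jensen's inequality,
$$\frac1N\sum_O\sum_{i:X_k^i\in O}|\theta_k^i-\bar\theta_O|^2+q^{-d}\sum_{O\sim\tilde O}|\bar\theta_O-\bar\theta_{\tilde O}|^2\le C\Gamma_k,$$
where the second sum is over adjacent cubes. The periodic grid of cubes has Poincaré constant at most $Cq^2$. Hence the empirical variance $\nu_k^2$ of all the parameters is at most $C\delta^{-2}\Gamma_k$ on this event. By (9),
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\nu_k^2\le C\zeta^2.\tag{27}$$

For $\omega\in2\pi\mathbb Z^d\setminus\{0\}$, let $\phi_k=N^{-1}\sum_je^{\mathrm i\omega'X_k^j}$ and $a=e^{-h|\omega|^2/2}$. A drift shared by all agents changes only the phase of $\phi_k$. Therefore
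$$\big|\mathbb E[\phi_{k+1}\mid\mathcal F_k]\big|\le a\big(|\phi_k|+h|\omega|\nu_k\big)\le a|\phi_k|+(1-a)\nu_k,$$
where we used $ah|\omega|/(1-a)\le2/|\omega|\le1$. The conditional variance of $\phi_{k+1}$ is $(1-a^2)/N$. By convexity,
$$\mathbb E|\phi_{k+1}|^2\le a\,\mathbb E|\phi_k|^2+(1-a)\big(\mathbb E\nu_k^2+2/N\big).$$
By (27), the upper limit of the time average of $\mathbb E|\phi_k|^2$ is at most $C\zeta^2$, uniformly in $\omega$. Summing the absolutely convergent Fourier series of $f$ proves (26).

Finally, expanding the square in $e_k$ gives
$$e_k\ge\langle|\theta^*|^2,\rho_k^N\rangle-2B\,|\langle\theta^*,\rho_k^N\rangle|-2B\nu_k.$$
Since $\int\theta^*=0$, the last claim follows from (26) and (27). ∎

## V. CONCLUSIONS

For navigation on a torus with smooth rewards and a relative-entropy cost, a dense swarm that averages its policy parameters quickly and locally learns the optimal feedback. No individual agent can represent that feedback. The consensus step supplies the lookahead usually provided by a critic, and the density of the swarm encodes the value function.

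The quantity $\kappa\delta^2$ governs a trade-off of the kind reported in [1]. For a dense swarm with fast averaging, the agents are nearly optimal when it is small and collect no more than random walkers when it is large.

The results have limits. The argument relies on reversibility of the optimally controlled motion, so it does not cover general MDPs. The constants are not explicit and may grow rapidly with $\beta/\lambda$ and $d$. The requirement $N\delta^d\gg1$ moves the curse of dimensionality from the memory of one agent to the size of the swarm. We have not determined the behavior when $\kappa\delta^2$ is of order one.

## REFERENCES

[1] P. Pennesi and I. Ch. Paschalidis, "A distributed actor-critic algorithm and applications to mobile sensor network coordination problems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, 2010.

[2] V. R. Konda and J. N. Tsitsiklis, "On actor-critic algorithms," *SIAM J. Control Optim.*, vol. 42, no. 4, 2003.

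[3] K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar, "Fully decentralized multi-agent reinforcement learning with networked agents," in *Proc. ICML*, 2018.

[4] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *J. Mach. Learn. Res.*, vol. 22, 2021.

[5] T. Yang, S. Cen, Y. Wei, Y. Chen, and Y. Chi, "Federated natural policy gradient and actor critic methods for multi-task reinforcement learning," in *Proc. NeurIPS*, 2024.

[6] R. S. Sutton, A. Koop, and D. Silver, "On the role of tracking in stationary environments," in *Proc. ICML*, 2007.

[7] E. Nelson, "Derivation of the Schrödinger equation from Newtonian mechanics," *Phys. Rev.*, vol. 150, 1966.

[8] F. Cucker and S. Smale, "Emergent behavior in flocks," *IEEE Trans. Autom. Control*, vol. 52, no. 5, 2007.

[9] D. Grünbaum, "Schooling as a strategy for taxis in a noisy environment," *Evol. Ecol.*, vol. 12, 1998.

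[10] M. Bardi and P. Cardaliaguet, "Convergence of some mean field games systems to aggregation and flocking models," arXiv:2004.04403, 2020.

[11] P. Cardaliaguet and S. Hadikhanloo, "Learning in mean field games: The fictitious play," *ESAIM Control Optim. Calc. Var.*, vol. 23, 2017.

[12] D. Bresch and B. Desjardins, "Existence of global weak solutions for a 2D viscous shallow water equations and convergence to the quasi-geostrophic model," *Commun. Math. Phys.*, vol. 238, 2003.

[13] A. Jüngel, "Effective velocity in compressible Navier–Stokes equations with third-order derivatives," *Nonlinear Anal.*, vol. 74, 2011.

[14] D. Bresch, M. Gisclon, I. Lacroix-Violet, and A. Vasseur, "On the exponential decay for compressible Navier–Stokes–Korteweg equations with a drag term," arXiv:2004.07895, 2020.

[15] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, 2009.

[16] K. Oelschläger, "A law of large numbers for moderately interacting diffusion processes," *Z. Wahrsch. Verw. Gebiete*, vol. 69, 1985.

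[17] F. Flandoli, M. Leimbach, and C. Olivera, "Uniform convergence of proliferating particles to the FKPP equation," *J. Math. Anal. Appl.*, vol. 473, 2019.

[18] A. Figalli and M.-J. Kang, "A rigorous derivation from the kinetic Cucker–Smale model to the pressureless Euler system with nonlocal alignment," *Anal. PDE*, vol. 12, 2019.

[19] E. Todorov, "Efficient computation of optimal actions," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[20] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[21] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Ann. Scuola Norm. Sup. Pisa*, vol. 22, 1968.

[22] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," in *Proc. IPSN*, 2005.

[23] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.
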